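# Beyond Table Learning: Learning Deep Read-Once Formulae and Networks from Minimal Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greiner, Grove and Kogan showed that decision trees and DNF formulae are easy to learn when each training example shows only the path or term that classified it. Their learners depend on there being few such records. We show that omissions help even when there are exponentially many records, provided each is a *minimal* set of values sufficient for its label. From such examples, read-once formulae of any depth, over any fixed finite set of monotone gates, are PAC-learnable in polynomial time, under every distribution and without queries. From complete examples, this task is cryptographically hard already for AND and OR gates.

A second algorithm uses only positive examples. From minimal records it learns read-once formulae with $k$-of-$m$ gates of unbounded fan-in, acyclic Horn theories in which every rule has an attribute of its own, and reachability and bipartite matching in unknown graphs. For the graph problems and the monotone $k$-of-$m$ formulae, a variant tolerates independent noise of known rates that leaves only an inverse-polynomial relevance signal. Cryptographic hardness returns if attributes may be read three times, or if arbitrary gates of fan-in six are allowed.

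**Keywords:** irrelevant values, blocked attributes, sufficient reasons, learnability, read-once formulae, Horn theories, sums of squares

# 1 Introduction

A diagnosis is often reached in stages. Findings establish syndromes, syndromes establish the state of an organ, and those states establish the disease. A doctor who justifies her conclusion lists the findings it rests on, but may write down none of the intermediate steps. If each of fifty syndromes can be established in two ways, the same disease has $2^{50}$ justifications. A student reading her files may never see one twice.

Greiner, Grove and Kogan [GGK97] proposed that such omissions can make hard learning problems easy. They proved this for decision trees and DNF formulae, where the student can essentially store the justifications in a table. Their introduction describes a more general teacher, who supplies any minimal sufficient set of values. Does that teacher help when the table would be exponentially large?

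We show that she does, for classes that are cryptographically hard without her. Read-once AND/OR formulae are as hard to learn from complete examples as arbitrary formulae [KLPV87], and so at least as hard as factoring Blum integers [KV94]. With minimal records they are learnable in polynomial time, as are read-once formulae over any fixed finite set of monotone gates. The learner sees no intermediate conclusion and does not know how the teacher chooses among minimal records.

Our results follow from two criteria that apply to arbitrary boolean functions. The *width* of a blocker measures how many findings two doctors with opposite diagnoses must remember in order to locate a test on which their patients differ. The *degree* measures how hard it is to prove, by sums of squares, that no positive record fits a negative instance. A bound on either gives a learning algorithm.

Section 2 gives the framework, and Section 3 presents the two algorithms and their applications. Section 4 treats corrupted data and the limits of the approach. All proofs are in the Appendix.

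**Motivation and Related Work:** Restriction access [DRWY12] and discriminative feature feedback [DDRS18] also show the learner part of the rule behind a label. As in [GGK97], the cost of learning grows with the number of terms, leaves or subclasses. This number can be exponential for the classes studied here.

Read-once formulae can be learned with membership and equivalence queries [AHK93], including those with threshold or bounded fan-in gates [BHHK94, BHH95]. Without queries, the AND/OR case is learnable under product distributions [Sch94]. Rivest and Sloan [RS88] learn circuits from a teacher who labels the intermediate gates. Our learners use no queries, distributional assumptions or intermediate labels. We know of no earlier polynomial-time learner for these classes in that setting.

The first algorithm uses the correspondence between circuits and protocols for finding a disagreement [KW90, Raz95]. Its search resembles bounded-width resolution [BW01], and its analysis uses a halving argument in the style of Yannakakis [Yan91]. The second uses sum-of-squares relaxations [Las01], specifically the theta bodies of Gouveia, Parrilo and Thomas [GPT10]. Cifuentes and Parrilo [CP17] build such relaxations from sample points of a variety. We combine these with the standard method of learning a linear span (*cf.* [HSW92]). What is new is to apply these tools to the *records*, and to show that minimality supplies the structure they need.

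# 2 Framework

A concept is a function $\varphi:\{0,1\}^n\to\{T,F\}$. A *record* $\rho$ is a consistent set of literals, namely the attribute values left unblocked. A *completion* of $\rho$ is an instance that satisfies all its literals.

**Model of Blocked Learning:**

**Definition 1 (Reason)** *A record $\rho$ is a* reason *for $x$ if $x$ is a completion of $\rho$ and every completion of $\rho$ has label $\varphi(x)$. It is* minimal *if no proper subset is a reason for $x$. A* blocker *$\beta$ maps each instance to a reason for it, by a fixed and possibly randomized rule. A blocker is* minimal *if it returns only minimal reasons.*

These are the superfluous-value blockers of [GGK97]. The learner receives independent examples $\langle\beta(x),\varphi(x)\rangle$, where $x$ is drawn from an unknown distribution $P$. Some restriction on $\beta$ is necessary, since a blocker that hides nothing gives the standard model.

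**Performance Criterion:** The error of a hypothesis $h$ is $P(h(x)\ne\varphi(x))$, measured on complete instances. To PAC-learn is to achieve error at most $\epsilon$ with probability at least $1-\delta$, for every $P$. The hypothesis need not belong to the target class. Our time bounds include the time to evaluate it.

**Notation:** Let $\mathcal R^+$ and $\mathcal R^-$ be the sets of records that $\beta$ can return on positive and on negative instances. Every record in $\mathcal R^+$ contradicts every record in $\mathcal R^-$ on some attribute, since they have no common completion.

A *minterm* of a non-constant monotone gate is a minimal set of inputs whose truth makes the gate true. A *maxterm* is a minimal set of inputs whose falsity makes it false. Every minterm meets every maxterm. A *read-once formula* is a tree of gates whose leaves are literals on distinct attributes.

# 3 Learning Formulae and Networks: Noise-Free Cases

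## 3.1 Blockers of Small Width

Suppose two doctors hold a positive and a negative record, and want to find an attribute on which they disagree. Their only memory is a board with room for $w$ literals. The board determines who moves next. The mover may erase literals and may add literals from her own record.

**Definition 2 (Width)** *A* state *is a pair $(S,S')$ of sets of literals with $|S|+|S'|\le w$. The* settled *states form the least family closed under the following rules.*

- *Rule 0: $(S,S')$ is settled if $S$ contains a literal whose negation is in $S'$.*
- *Rule 1: $(S,S')$ is settled if, for every $\rho\in\mathcal R^+$ containing $S$, some settled $(U,U')$ has $U\subseteq\rho$ and $U'\subseteq S'$.*
- *Rule 2: $(S,S')$ is settled if, for every $\sigma\in\mathcal R^-$ containing $S'$, some settled $(U,U')$ has $U\subseteq S$ and $U'\subseteq\sigma$.*

*The blocker has* width at most $w$ *if $(\emptyset,\emptyset)$ is settled.*

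The states mention no hidden part of the target, so the learner can list them all. It applies the rules to its sample and builds one gate for each state it settles.

```
Algorithm LEARN-WIDTH( w; sample )
  Use the sampled records in place of R+ and R-.
  While (∅,∅) is not settled:
    Pick an unsettled state (S,S') to which some rule applies.
    According to that rule, let h[S,S'] be
      Rule 0: the first literal of S whose negation is in S'
      Rule 1: OR  of h[U,U'] over all settled (U,U') with U' ⊆ S'
      Rule 2: AND of h[U,U'] over all settled (U,U') with U ⊆ S
          /* An empty OR is F, and an empty AND is T. */
    Mark (S,S') as settled.
  Return h[∅,∅]
End LEARN-WIDTH
```

Figure 1: The LEARN-WIDTH algorithm

**Theorem 1** *Let $\varphi$ be any concept, let its blocker have width at most $w$, and put $Q=(4n+1)^w$. Then* LEARN-WIDTH *PAC-learns $\varphi$ from*
$$m\ \ge\ \frac1\epsilon\Big(Q\ln(3Q+1)+\ln\frac1\delta\Big)$$
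*examples, in time polynomial in $Q$ and $m$.*

For a read-once formula, one literal from each doctor is enough to remember that both records enter the same subformula. The rest of the board can then be erased and reused, so the width does not grow with the depth.

**Theorem 2** *Let $\varphi$ be a read-once formula, of any depth, whose gates are non-constant and monotone. Suppose each gate has at most $2^k$ minterms or at most $2^k$ maxterms, where $k\ge1$. Then every minimal blocker for $\varphi$ has width at most $k+3$. Hence these formulae are PAC-learnable under every minimal blocker, in time polynomial in $n^k$, $1/\epsilon$ and $\log(1/\delta)$.*

A gate of fan-in $k$ has at most $2^k$ minterms. The time is therefore polynomial for every fixed finite monotone basis, together with AND and OR of unbounded fan-in. Internal negations may be pushed to the leaves, which only exchanges minterms with maxterms. If the gates are arbitrary monotone $s$-term DNF formulae, the dependence on $n$ is $n^{O(\log s)}$.

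## 3.2 Blockers of Small Degree

Theorem 2 does not efficiently handle large majority gates, and it does not allow an intermediate conclusion to be used in several places. Our second algorithm addresses both cases.

View a record as a vector of $2n$ indicators $\rho_\ell\in\{0,1\}$, one for each literal. Let
$$c_x(\rho)=\sum_{\ell\text{ false in }x}\rho_\ell$$
count the disagreements between $\rho$ and the instance $x$. If $x$ is negative, then $c_x\ge1$ on $\mathcal R^+$.

**Definition 3 (Degree)** *Let $1\le d\le n$ and $\Lambda\ge1$. A blocker has* degree at most $d$ at scale $\Lambda$ *if, for every negative $x$, there are real polynomials $p_1,p_2,\ldots$ of degree at most $d$ such that*
$$\Lambda\,c_x(\rho)-1=\sum_a p_a(\rho)^2\qquad\text{for all }\rho\in\mathcal R^+. \tag{1}$$
*When no scale is mentioned, $\Lambda=1$.*

Let $u_j(\rho)$ be the vector of monomials $\prod_{\ell\in S}\rho_\ell$, indexed by the sets $S$ of at most $j$ literals. Put
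$$r_d=\dim\operatorname{span}\{u_{2d}(\rho):\rho\in\mathcal R^+\}\ \le\ \min\{|\mathcal R^+|,\ (2n+1)^{2d}\}.$$

A table learner accepts $x$ if some probability distribution on its stored records has no expected disagreement with $x$. We allow *negative* weights on the stored records, as long as every low-degree square keeps a nonnegative average.

```
Algorithm LEARN-SOS( ε, Λ; m examples )
  Let j be the largest value in {1,...,n} such that the vectors u_2j(ρ)
    of the sampled positive records span at most εm/2 dimensions.
  Choose sampled positive records ρ^1,...,ρ^t that give a basis of this span.
      /* If there is no such j, or if t = 0, return the constant F. */
  Let A be the set of real vectors α such that Σ α_i = 1
    and Σ α_i u_j(ρ^i) u_j(ρ^i)^T is positive semidefinite.
  Return the following hypothesis:
    On input x, compute val(x) = min { Σ α_i c_x(ρ^i) : α in A }
    to within 1/(4Λ). Answer T iff the result is below 1/(2Λ).
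End LEARN-SOS
```

Figure 2: The LEARN-SOS algorithm

**Theorem 3** *Let $\varphi$ be any concept whose blocker has degree at most $d$ at scale $\Lambda$. Then* LEARN-SOS *PAC-learns $\varphi$ from*
$$m\ \ge\ \frac1\epsilon\Big(2r_d+8\ln\frac n\delta\Big)$$
*examples, in time polynomial in $n$, $m$ and $\log\Lambda$. It uses only the positive examples, is not told $d$, and never accepts a negative instance.*

The vectors $u_n(\rho)$ of distinct records are linearly independent. So every blocker has degree at most $n$, and for $j=n$ the weights must be nonnegative. This case is the table learner LEARN-DNF of [GGK97], with $r_n=|\mathcal R^+|$. Smaller degrees allow generalization to records never seen. We give two sufficient conditions.

**Theorem 4** *Let $\varphi$ be any concept. If every positive record contradicts every negative record on at most $k$ attributes, then the blocker has degree at most $\max\{1,k-1\}$.*

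Minimal reasons of read-once AND/OR formulae disagree on exactly one attribute [KLNSW93]. These formulae therefore remain learnable in polynomial time if the blocker adds a constant number of superfluous values of its choice to each record.

The second condition concerns circuits. A *threshold circuit* is an acyclic graph with one source node for each literal. Each gate $g$ has a threshold $k_g\ge1$, and is true when at least $k_g$ of its input wires are true. Given a set $W$ of wires, call a node *used* if it is the output gate or the source of a wire in $W$. Then $W$ is a *proof from $\rho$* if:

- every used gate has exactly $k_g$ input wires in $W$;
- every unused gate has none;
- every used literal is in $\rho$.

**Theorem 5** *Let $\varphi$ be computed by a threshold circuit with at most $\Lambda$ paths from any literal to the output. Suppose each $\rho\in\mathcal R^+$ can be assigned a proof $W(\rho)$ from $\rho$ such that, for every wire $e$, the indicator of $e\in W(\rho)$ agrees on $\mathcal R^+$ with a polynomial of degree at most $d$. Then the blocker has degree at most $d$ at scale $\Lambda$.*

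For a circuit with $s$ wires we may take $\Lambda=2^s$, so the running time is polynomial in $s$. The learner never has to find the circuit or the polynomials.

**Theorem 6** *For each class below, every minimal blocker has degree 1. The scale is $2^n$ in (b) and 1 otherwise. Each class is therefore PAC-learnable in polynomial time under every minimal blocker, from $O((n^2+\log(1/\delta))/\epsilon)$ examples.*

*(a) Read-once formulae with $k$-of-$m$ gates, of any depth and fan-in.*

*(b) Acyclic Horn theories in which each rule contains an attribute that occurs in no other rule. A rule derives an unobserved atom from a conjunction of unnegated attributes and unobserved atoms. An instance is positive if the goal atom is derivable.*

*(c) Networks. The attributes are the arcs of an unknown directed graph. An instance is positive if its true arcs contain $K$ arc-disjoint paths from the source to the sink.*

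*(d) Perfect graphs. The attributes are the vertices of an unknown perfect graph. An instance is positive if its true vertices contain an independent set of size $K$.*

The number $K$ is also unknown. Applying (d) to line graphs gives matchings in an unknown bipartite graph. The theories in (b) can simulate any monotone circuit when their private attributes are set to 1, and hence any circuit when each input is supplied together with its complement.

# 4 Extensions: Degradation, Noise, Limits

## 4.1 Degradation and Classification Noise

In the attribute degradation model of [GGK97], an unblocked value of attribute $i$ is hidden with probability $\mu_i$, and a blocked value is revealed with probability $\nu_i$. We also flip the label with probability $\eta$. All these events are independent.

Noise requires a quantitative form of Definition 3. Let $q_x$ be the coefficient vector of $\Lambda c_x-1-\sum_ap_a^2$, after replacing each $\rho_\ell^2$ by $\rho_\ell$. The blocker has *weight at most $B$*, where $B\ge1$, if the identities (1) can be chosen with $\|q_x\|_2\le B$. The proofs give weight $n^{O(k)}$ in Theorem 4, and weight $O(n^3)$ in Theorem 6(a), (c) and (d). We claim no polynomial weight bound for (b).

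**Theorem 7** *Suppose the blocker has degree at most $d$ at scale $\Lambda$, with weight at most $B$. Suppose these bounds and the noise rates are known, with $1-\mu_i-\nu_i\ge\gamma$ for all $i$ and $1-2\eta\ge\gamma>0$. Assume also that either all $\nu_i$ are zero, or no positive record contains a negated attribute. Then $\varphi$ is PAC-learnable in time polynomial in $n^d$, $\gamma^{-d}$, $B$, $\log\Lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

The second alternative holds for every minimal blocker of a monotone concept. For example, monotone read-once $k$-of-$m$ formulae are learnable in polynomial time when the values in a minimal reason are shown with probability $\frac12+\frac1n$ and all other values with probability $\frac12$. Unlike the algorithms of [GGK97], this one needs the rates themselves, rather than upper bounds on them.

## 4.2 Limits

The exponents in Theorems 1 and 3 must grow linearly with width and degree. Also, neither the read-once condition nor the monotonicity of the gates can simply be dropped from Theorem 2.

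**Proposition 8**

1. *For $1\le k\le n$, there is a class of monotone concepts whose minimal blockers all have width at most $k+1$ and degree at most $k$, and on which every learner using at most $\frac12\binom nk$ examples has worst-case expected error at least $1/4$.*
2. *Under minimal blockers, learning monotone AND/OR formulae that read each attribute at most three times is at least as hard as learning arbitrary formulae from complete examples.*
3. *The same holds for read-once formulae over arbitrary gates of fan-in six.*

# 5 Conclusion

The omission of irrelevant values is useful well beyond the cases where records can be memorized. Minimal records make deep read-once formulae over finite monotone bases learnable under every distribution, although complete records leave them cryptographically hard. Width and degree each explain this through a property of the records alone, and each gives an algorithm that need not reconstruct the teacher's intermediate concepts.

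We leave open the cases of read-twice formulae and of read-once formulae with weighted threshold gates of unbounded fan-in. We also do not know whether LEARN-WIDTH can be made to tolerate degradation, or whether Theorem 7 extends to unknown rates.

# A Proofs

**Proof of Theorem 1:** There are at most $Q$ states. Removing records only weakens the conditions in Rules 1 and 2. By induction, every state that can be settled for $\mathcal R^+$ and $\mathcal R^-$ can be settled for the sample. The algorithm therefore stops within $Q$ iterations, each of which takes time polynomial in $Q$ and $m$.

We claim that $h[S,S']$ is true on every completion of every sampled positive record containing $S$, and false on every completion of every sampled negative record containing $S'$. This is immediate for Rule 0. For Rule 1, argue by induction. A sampled positive record $\rho\supseteq S$ contains $U$ for some disjunct $h[U,U']$, and that disjunct is true on its completions. A sampled negative record $\sigma\supseteq S'$ contains $U'$ for every disjunct, so all disjuncts are false on its completions. Rule 2 is dual.

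Thus $h[\emptyset,\emptyset]$ labels the $m$ underlying complete instances correctly. It is determined by the sequence of states settled and rules used, so it belongs to a fixed family of at most $(3Q+1)^Q$ functions. The probability that some member with error above $\epsilon$ labels all $m$ instances correctly is at most $(3Q+1)^Qe^{-\epsilon m}\le\delta$. ∎

In a read-once formula, a literal lies *under* a node if its attribute occurs in that node's subformula. A record *uses* a node if it contains a literal under it.

**Lemma.** *Consider a read-once formula with non-constant monotone gates. A minimal positive reason consists of leaf literals and uses the root. At each gate it uses, the children it uses form a minterm. The same holds for minimal negative reasons, with negated leaf literals and maxterms.*

**Proof:** Complete a minimal positive reason $\rho$ so that every leaf literal outside $\rho$ is false. This instance is positive. Descend from the root, choosing at each gate reached a minterm of true children. The leaves reached lie in $\rho$ and force the label $T$. By minimality, they are all of $\rho$. The negative case is dual. ∎

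**Proof of Theorem 2:** We prove the following by induction on the height of a node $v$.

> $(*)$ If $\ell$ is a leaf literal under $v$ and $\ell'$ is a negated leaf literal under $v$, then $(\{\ell\},\{\ell'\})$ is settled.

For a leaf this is Rule 0. Let $g$ be a gate whose children satisfy $(*)$. By duality, assume that $g$ has at most $2^k$ minterms. Let $(S_0,S_0')$ be a state of the form in $(*)$ for $g$. If $g$ is the root, we also allow $(S_0,S_0')=(\emptyset,\emptyset)$. In either case, all positive records containing $S_0$ and all negative records containing $S_0'$ use $g$. Settling $(S_0,S_0')$ will prove both $(*)$ and the theorem. (Regard a formula consisting of one literal as a unary gate.)

Let $A$ be a set of leaf literals under $g$, and $A'$ a set of negated leaf literals under $g$. Let $\mathcal M(A,A')$ consist of the minterms of $g$ that contain every child used by $A$ and no child used by $A'$. We show, by induction on $|\mathcal M(A,A')|$, that $(S_0\cup A,\ S_0'\cup A')$ is settled whenever
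$$|A|+|A'|\le k+1\qquad\text{and}\qquad|\mathcal M(A,A')|\le2^{k-|A|-|A'|}. \tag{2}$$
These states have at most $k+3$ literals, and $A=A'=\emptyset$ gives the desired conclusion.

Write $\mathcal M=\mathcal M(A,A')$, and call a child *rare* if it belongs to at most half the members of $\mathcal M$. If $\mathcal M$ is nonempty, then (2) gives $|A|+|A'|\le k$. In that case, adding one literal that at least halves $\mathcal M$ preserves (2).

*Case 1: every member of $\mathcal M$ contains a rare child.* This includes the base case $\mathcal M=\emptyset$. We apply Rule 1. By the lemma, a positive record $\rho\supseteq S_0\cup A$ uses a minterm $M$ of $g$, and $M$ contains every child used by $A$.

- If $M\notin\mathcal M$, some child $c\in M$ has a literal $\ell'\in A'$ under it. Choose $\ell\in\rho$ under $c$. Then $(\{\ell\},\{\ell'\})$ is settled by $(*)$ for $c$.
- If $M\in\mathcal M$, choose $\ell\in\rho$ under a rare child of $M$. Adding $\ell$ to $A$ at least halves $\mathcal M$, so the resulting state is settled.

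Either state meets the requirement of Rule 1 for $\rho$.

*Case 2: some $M\in\mathcal M$ contains no rare child.* We apply Rule 2. A negative record $\sigma\supseteq S_0'\cup A'$ uses a maxterm of $g$, which meets $M$ in a child $c$. Choose $\ell'\in\sigma$ under $c$. Since $c$ is not rare, adding $\ell'$ to $A'$ at least halves $\mathcal M$. The resulting state is settled, as Rule 2 requires. ∎

Theorems 3 and 7 use a standard consequence of the ellipsoid method [GLS88, Section 4.3]. Suppose a convex body has a polynomial-time membership test, and lies between balls of radii $2^{-L}$ and $2^L$ about a given rational point. Then the minimum over it of a linear or convex quadratic function can be approximated within $2^{-L}$, in time polynomial in $L$, the dimension and the input length.

We also use the following observation. Suppose $y$ is indexed by sets of at most $2j$ literals, $y_\emptyset=1$, and the matrix
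$$M_j(y)=(y_{S\cup U})_{|S|,|U|\le j}$$
is positive semidefinite. The minor on rows $\emptyset$ and $S$ gives $y_S\ge y_S^2$, so the diagonal lies in $[0,1]$. Hence every coordinate of $y$ lies in $[-1,1]$.

**Proof of Theorem 3:** Since $r_d\le\epsilon m/2$, the algorithm chooses some $j\ge d$.

*Negative instances.* For $\alpha\in A$ and any polynomial $p$ of degree at most $d$, positive semidefiniteness gives $\sum_i\alpha_ip(\rho^i)^2\ge0$. Averaging (1) with the weights $\alpha$ shows that $\operatorname{val}(x)\ge1/\Lambda$. So every negative $x$ is rejected.

*Positive instances.* Suppose $x$ has a record $\rho$ with $u_{2j}(\rho)=\sum_i\alpha_iu_{2j}(\rho^i)$. Then $\sum_i\alpha_ip(\rho^i)=p(\rho)$ for every polynomial $p$ of degree at most $2j$. It follows that $\alpha\in A$ and $\operatorname{val}(x)\le c_x(\rho)=0$. So $x$ is accepted.

*Sample size.* Fix $j$. Given the first $i$ examples, let $e_i$ be the probability that a new example is positive and has its vector $u_{2j}$ outside the current span. The sequence $e_i$ is nonincreasing. If this $j$ is chosen, the error is at most $e_m$.

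Let $Z_i=1$ if example $i$ enlarges the span or $e_{i-1}\le\epsilon$, and let $Z_i=0$ otherwise. Conditioned on the past, $Z_i=1$ with probability at least $\epsilon$. If $j$ is chosen and $e_m>\epsilon$, then $\sum_iZ_i$ equals the final dimension, which is at most $\epsilon m/2$. By the Chernoff bound, this has probability at most $e^{-\epsilon m/8}\le\delta/n$. A union bound over $j$ completes the estimate.

*Running time.* The inner products
$$\langle u_j(\rho),u_j(\rho')\rangle=\sum_{i\le j}\binom{|\rho\cap\rho'|}{i}$$
are easily computed integers, at most $2^n$. Dimensions and bases can therefore be found from Gram matrices. Choose a basis among the vectors $u_j(\rho^i)$, and let $g_i$ list the inner products of $u_j(\rho^i)$ with this basis. The semidefinite constraint is equivalent to $\sum_i\alpha_ig_ig_i^\top\succeq0$, which has order at most $t$.

A positive definite integer matrix has determinant at least 1. If its order and the bit length of its entries are polynomial, its least eigenvalue is thus at least $2^{-\mathrm{poly}(n,t)}$. This applies to $\sum_ig_ig_i^\top$. So, within the hyperplane $\sum_i\alpha_i=1$, the set $A$ contains a ball of radius $2^{-\mathrm{poly}(n,t)}$ about the uniform weights.

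It also applies to the Gram matrix $H$ of the vectors $u_{2j}(\rho^i)$. For $\alpha\in A$, the observation above shows that $y=\sum_i\alpha_iu_{2j}(\rho^i)$ has coordinates in $[-1,1]$. Hence $\alpha^\top H\alpha=\|y\|^2\le4^n$, and $\|\alpha\|\le2^{\mathrm{poly}(n,t)}$. The ellipsoid method now computes $\operatorname{val}(x)$ to the required precision. ∎

In the next three proofs, write $p\trianglelefteq p'$ if $p'-p$ agrees on $\mathcal R^+$ with a sum of squares of polynomials of degree at most $d$. This relation is transitive and is preserved by nonnegative combinations. If $p$ has degree at most $d$ and takes only the values 0 and 1 on $\mathcal R^+$, then $0\trianglelefteq p$, because $p=p^2$ there.

**Proof of Theorem 4:** We use the interpolation argument of [GPT10]. Assume $k\le n$. Let $\sigma$ be a record of the negative instance $x$, and put $L(\rho)=\sum_{\bar\ell\in\sigma}\rho_\ell$. On $\mathcal R^+$, $L$ takes values in $\{1,\ldots,k\}$. Let $\pi$ be the polynomial of degree at most $k-1$ with $\pi(i)=\sqrt{i-1}$ at these values. Then, on $\mathcal R^+$,
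$$c_x-1=\pi(L)^2+\sum_{\ell\text{ false in }x,\ \bar\ell\notin\sigma}\rho_\ell^2 .$$
By Lagrange's formula, the absolute values of the coefficients of $\pi(L)$ sum to at most $k^{3/2}(n+k)^{k-1}$. This gives weight $n^{O(k)}$. ∎

**Proof of Theorem 5:** Let $z_e$ be the polynomial for wire $e$. For a gate $g$, put $z_g=\frac1{k_g}\sum_{e\text{ into }g}z_e$. On $\mathcal R^+$ this is the indicator that $g$ is used. For a literal, put $z_\ell=\rho_\ell$. If $e$ runs from $v$ to $g$, then $z_v-z_e$ and $z_g-z_e$ take values in $\{0,1\}$. So $z_e\trianglelefteq z_v$ and $z_e\trianglelefteq z_g$.

Fix a negative $x$, and a gate $g$ that is false on $x$. It has $b\le k_g-1$ true input wires. Bound these by $z_g$, and bound the others by their sources:
$$k_gz_g\ \trianglelefteq\ b\,z_g+\sum_{v\to g,\ v\text{ false}}z_v .$$
Since $0\trianglelefteq z_g$ and $k_g-b\ge1$, we get $z_g\trianglelefteq\sum_{v\to g,\ v\text{ false}}z_v$. The output gate is false on $x$ and is used in every proof. Repeated substitution therefore gives
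$$1\ \trianglelefteq\sum_{\ell\text{ false in }x}N_\ell\,\rho_\ell\ \trianglelefteq\ \Lambda c_x,$$
where $N_\ell\le\Lambda$ counts the paths from $\ell$ to the output through false nodes. ∎

**Proof of Theorem 6:** We may assume that the concept is not constant.

(a) Regard the formula as a threshold circuit with $O(n)$ wires. By the lemma, a minimal positive reason is exactly the set of leaves of a proof. The wire leaving a leaf $\ell$ has indicator $\rho_\ell$. The wire leaving a gate $g$ has indicator $\frac1{k_g}\sum_{e\text{ into }g}z_e$. By induction, all wire indicators are linear, with coefficients in $[0,1]$. Apply Theorem 5 with $\Lambda=1$.

(b) Use one OR gate for each atom and one AND gate for each rule. Given a minimal positive reason $\rho$, complete it with zeros. The goal is still derivable. Working backwards from the goal, select one applicable rule for each atom needed. The attributes of the selected rules form a reason contained in $\rho$, and so are all of $\rho$.

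Consequently a rule is selected exactly when its private attribute is in $\rho$. The wires entering and leaving the selected rules form a proof, and each wire indicator is the indicator of a private attribute. There are at most $n$ rules, and a path from a literal to the output is determined by its set of rules. Apply Theorem 5 with $\Lambda=2^n$.

(c) A minimal positive reason is the arc set of $K$ arc-disjoint paths. If $x$ is negative, Menger's theorem gives a vertex set $V$ that contains the source but not the sink, and is left by only $b\le K-1$ true arcs. The net flow of every $\rho\in\mathcal R^+$ out of $V$ is $K$. Hence
$$\sum_{\substack{e\text{ leaves }V\\ e\text{ false}}}\rho_e-1=(K-1-b)+\sum_{\substack{e\text{ leaves }V\\ e\text{ true}}}(1-\rho_e)+\sum_{e\text{ enters }V}\rho_e .$$
The right side is a sum of 0/1-valued affine forms. Adding the indicators of the remaining false literals gives $1\trianglelefteq c_x$.

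(d) A minimal positive reason is an independent set of exactly $K$ vertices. In a perfect graph, the vertices of any induced subgraph can be partitioned into as many cliques as its independence number [Lov72]. So the true vertices of a negative $x$ split into cliques $C_1,\ldots,C_b$ with $b\le K-1$. On $\mathcal R^+$,
$$c_x-1=(K-1-b)+\sum_{i=1}^b\Big(1-\sum_{v\in C_i}\rho_v\Big).$$
Each term of the outer sum is 0 or 1, so $1\trianglelefteq c_x$.

In (a), (c) and (d), the resulting identity has $O(n)$ squares of affine forms with coefficients in $[-1,1]$. Its weight is therefore $O(n^3)$. ∎

**Proof of Theorem 7:** We replace the span by a regularized second-moment matrix, as in support estimation with the Christoffel function [LP19]. Write $u=u_{2d}(\beta(x))$, let $D\le(2n+1)^{2d}$ be its dimension, and let $b\in\{0,1\}$ indicate a positive label. Put
$$\Sigma=E[b\,uu^\top],\qquad\tau=\frac{\epsilon}{12B^2D}.$$

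*Estimation.* If all $\nu_i$ are zero, put $\hat\rho_\ell=\mathbf 1[\ell\text{ is shown}]/(1-\mu_i)$ for each literal $\ell$ on attribute $i$. Under the other alternative, put $\hat\rho_{\bar x_i}=0$ and
$$\hat\rho_{x_i}=\frac{\mathbf 1[\text{attribute }i\text{ is shown}]-\nu_i}{1-\mu_i-\nu_i}.$$
For the observed label $\tilde b$, put $\hat b=(\tilde b-\eta)/(1-2\eta)$.

By independence, $\hat b\prod_{\ell\in S\cup U}\hat\rho_\ell$ is an unbiased estimate of $\Sigma_{S,U}$. (If $S\cup U$ contains opposite literals, both are zero.) Its magnitude is at most $\gamma^{-4d-1}$. By Hoeffding's inequality, polynomially many examples give a symmetric $\hat\Sigma$ whose entries are all within $\tau/D$ of those of $\Sigma$, with probability at least $1-\delta$. On this event, $N=\hat\Sigma+2\tau I$ satisfies
$$\Sigma+\tau I\preceq N\preceq\Sigma+3\tau I .$$

*Hypothesis.* Let $Y=\{y\in\mathbb R^D:\ y_\emptyset=1,\ M_d(y)\succeq0\}$, and define
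$$\operatorname{val}'(x)=\min_{y\in Y}\Big(\Lambda\sum_{\ell\text{ false in }x}y_{\{\ell\}}+\frac{\epsilon}{4D}\,y^\top N^{-1}y\Big).$$
The set $Y$ lies in $[-1,1]^D$. At $y_S=2^{-|S|}$, the matrix $M_d(y)$ is positive definite, since it is the moment matrix of the uniform distribution on $\{0,1\}^{2n}$. So, within its hyperplane, $Y$ contains a ball of radius $2^{-\mathrm{poly}(D)}$ about this point. We compute $\operatorname{val}'(x)$ to within $1/8$ by the ellipsoid method, and accept if the result is below $1/2$.

*Positive instances.* We have $E[b\,u^\top N^{-1}u]=\operatorname{tr}(N^{-1}\Sigma)\le D$. By Markov's inequality, the probability that an example is positive and has $u^\top N^{-1}u>D/\epsilon$ is at most $\epsilon$. For every other positive example, the choice $y=u$ gives $\operatorname{val}'(x)\le1/4$.

*Negative instances.* By (1), $q_x$ is orthogonal to $u_{2d}(\rho)$ for every $\rho\in\mathcal R^+$. So $q_x^\top\Sigma q_x=0$ and $q_x^\top Nq_x\le3\tau B^2$. Let $y\in Y$ and $\omega=y^\top N^{-1}y$. Using $M_d(y)\succeq0$ and then Cauchy–Schwarz,
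$$\Lambda\sum_{\ell\text{ false in }x}y_{\{\ell\}}\ \ge\ 1+q_x^\top y\ \ge\ 1-\sqrt{3\tau B^2\omega}.$$
Adding $\epsilon\omega/(4D)$ and minimizing over $\omega\ge0$ gives $\operatorname{val}'(x)\ge1-3\tau B^2D/\epsilon=3/4$. Every negative instance is rejected. ∎

**Proof of Proposition 8:** In each construction, the instances used have a unique minimal reason, which can be computed from the instance and its label. Blocking then supplies no extra information.

(1) Let $\varphi$ be true on instances with more than $k$ ones and false on those with fewer. Give the instances with exactly $k$ ones independent random labels, and let $P$ be uniform on them.

Every minimal positive reason $\rho$ has at most $k+1$ literals, so the degree is at most $k$ by Theorem 4. With width $k+1$, Rules 0 and 2 settle each state $(\rho,\emptyset)$, and Rule 1 then settles $(\emptyset,\emptyset)$.

On the support of $P$, the unique minimal reason consists of all the ones if the label is $T$, and all the zeros if it is $F$. At least half the support is unseen, and its labels are independent of the sample. So the expected error is at least $1/4$.

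(2) Given an AND/OR/NOT formula with at most $s$ leaves, push its negations to the leaves. Make $s$ copies of every literal, and give each leaf its own copy [KLPV87]. This yields a monotone read-once formula $f(x)$, through an instance map that does not depend on the target. Following the slice construction of Berkowitz [Ber82], define
$$\varphi(x,x')=\Big(f(x)\wedge\bigwedge_i(x_i\vee x_i')\Big)\vee\bigvee_i(x_i\wedge x_i').$$
Each attribute is read at most three times. If $x'$ is the complement of $x$, then $\varphi(x,x')=f(x)$. On such an instance with label $T$, changing any 1 changes the label. With label $F$, changing any 0 does. The unique minimal reason is again the set of all ones or of all zeros.

(3) By balancing [Spi71], a formula of size $s$ can be written as a complete binary tree of depth $O(\log(ns))$ over arbitrary binary gates. Projection gates can select the variables, so the labeling of the leaves can be fixed independently of the target.

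Replace each binary gate $g$ by the six-input gate
$$g\big(\operatorname{maj}(a_1,a_2,a_3),\operatorname{maj}(b_1,b_2,b_3)\big)\ \oplus\ \mathbf 1[\text{some triple is not unanimous}].$$
Feed it three copies of each recursively transformed subformula, on fresh attributes. The result is read-once and has polynomial size. When every copy of a variable carries that variable's value, it computes the original function. Changing any one attribute then flips every gate on the path to the root. So the only reason is the complete instance. ∎

# References

[AHK93] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *J. ACM*, 40(1), 1993.

[Ber82] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[BHH95] N. Bshouty, T. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *J. Comput. Syst. Sci.*, 50(3), 1995.

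[BHHK94] N. Bshouty, T. Hancock, L. Hellerstein, and M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4, 1994.

[BW01] E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 48(2), 2001.

[CP17] D. Cifuentes and P. Parrilo. Sampling algebraic varieties for sum of squares programs. *SIAM J. Optim.*, 27(4), 2017.

[DDRS18] S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. In *NeurIPS*, 2018.

[DRWY12] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[GGK97] R. Greiner, A. Grove, and A. Kogan. Knowing what doesn't matter: exploiting the omission of irrelevant data. *Artificial Intelligence*, 97(1–2), 1997.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

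[GPT10] J. Gouveia, P. Parrilo, and R. Thomas. Theta bodies for polynomial ideals. *SIAM J. Optim.*, 20(4), 2010.

[HSW92] D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21(2), 1992.

[KLNSW93] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Math.*, 114, 1993.

[KLPV87] M. Kearns, M. Li, L. Pitt, and L. Valiant. On the learnability of Boolean formulae. In *STOC*, 1987.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41(1), 1994.

[KW90] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2), 1990.

[Las01] J. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11(3), 2001.

[Lov72] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Math.*, 2, 1972.

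[LP19] J. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.*, 45, 2019.

[Raz95] A. Razborov. Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic. *Izvestiya: Mathematics*, 59(1), 1995.

[RS88] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

[Sch94] R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[Spi71] P. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*, 1971.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.
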